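# Earliest Arrival Flows Beyond Proportional Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An earliest arrival flow is maximum for all time horizons at once. By the work of Groß and Skutella, such flows exist when all arcs lose flow at the same rate per time unit. We study how much of this survives for other gain factors, in networks with one sink and one source of unlimited supply.

Call a flow $(\alpha,\lambda)$-approximate if, by every time $z$, it has delivered at least $\lambda$ times the optimum for horizon $z/\alpha$. For every $\alpha>1$, we construct lossy three-node networks that rule out any $\lambda>\alpha-1$. We also prove that every network with arbitrary gain factors admits $\lambda=\alpha-1$. In particular, the optimal slowdown is exactly 2. If the loss rates differ by at most a factor $\kappa$, the largest conceivable guarantee $\lambda=\alpha$ holds if and only if $\alpha\ge\kappa$. For $1<\alpha<\kappa$, the best guarantee is $(\alpha-1)\kappa/(\kappa-1)$ up to an absolute constant factor.

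## 1 Introduction

When goods are shipped against an unknown deadline, one would like a single plan that is good for every deadline. Classical flows over time with one source and one sink allow this at no cost, since an earliest arrival flow is optimal for all deadlines.

Losses create a conflict. A fast, wasteful route and a slow, efficient route may share a bottleneck, and the right choice then depends on the deadline. Groß and Skutella [9] identified a case in which this conflict disappears, namely *proportional losses*, where the loss rate per time unit is the same on all arcs. We ask how far their result extends to unequal rates and to arbitrary gains.

*Model and Problem.* We use the discrete time model of [9]. A network is a directed graph with a source $s$ without incoming arcs and a sink $t$ without outgoing arcs. Each arc $e$ has a finite capacity $u_e\ge0$, a transit time $\tau_e\in\mathbb N_0$ and a gain factor $\gamma_e>0$.

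A flow $f$ with horizon $T$ sends $f_{e,\theta}\in[0,u_e]$ units into $e$ in each step $0\le\theta<T-\tau_e$. Then $\gamma_ef_{e,\theta}$ units leave $e$ in step $\theta+\tau_e$. The source has unlimited supply. Flow is conserved at intermediate nodes, where it may wait without loss (*holdover*) but may not remain at the end. All our negative results allow holdover, and none of our positive results uses it.

Let $b_f(\theta)$ be the amount reaching $t$ in step $\theta$, and let $a_f(z):=\sum_{\theta<z}b_f(\theta)$. Let $p(z)$ be the maximum value of a flow with horizon $z$. We set $p(0)=0$ and interpolate $p$ linearly between integers. A flow with horizon $T$ is *$(\alpha,\lambda)$-approximate* if
$$a_f(z)\ \ge\ \lambda\,p(z/\alpha)\qquad\text{for } z=1,\dots,T.$$
Earliest arrival flows are the case $\alpha=\lambda=1$. A single lossless arc of transit time zero shows that $\lambda>\alpha$ can never be guaranteed.

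A network is *lossy* if all gain factors are at most 1. It has *spread at most $\kappa$*, where $\kappa\ge1$, if there is an $r\ge0$ with
$$2^{-\kappa r\tau_e}\le\gamma_e\le2^{-r\tau_e}\qquad\text{for all arcs } e. \tag{1}$$
Thus spread 1 means proportional losses. Let $\lambda^*(\alpha)$ be the supremum of all $\lambda$ such that every network has an $(\alpha,\lambda)$-approximate flow for every horizon. Define $\lambda^*(\alpha,\kappa)$ in the same way for networks of spread at most $\kappa$.

*Previous Work.* Gale [5] proved that earliest arrival flows exist in the absence of gains. Minieka [10] and Wilkinson [12] computed them by successive shortest paths. Groß and Skutella [9] introduced generalized flows over time and extended this algorithm to proportional losses. Their augmentations depend on the horizon only through the stopping rule, which yields an earliest arrival flow.

Approximate earliest arrival flows were studied by Baumann and Köhler [1] for flow-dependent transit times, and by Groß, Kappmeier, Schmidt and Schmidt [8] for multiple sinks. The doubling argument of [1] concatenates optimal flows for geometrically growing horizons. It also works with gains, where it gives $(\alpha,\lambda)=(4,1)$.

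Chen et al. [2] recently proved that generalized maximum flow over time is NP-hard under binary encoding. They also showed that holdover is unnecessary, extending a result of Fleischer and Skutella [4]. They cite a further paper by Chen et al. on the existence and approximability of generalized earliest arrival flows (their reference 5). We know that paper only through this citation and cannot exclude overlap with it. In particular, we claim no novelty for the fact that earliest arrival flows can fail to exist, or for the existence of some constant slowdown.

*Our Contribution.* In Section 3 we construct examples consisting of one bottleneck arc followed by parallel arcs. In Section 4 we show that networks of this shape are the worst among all networks with the same function $p$. Together these results give
$$\lambda^*(\alpha)=\alpha-1\qquad\text{for all }\alpha>1 .$$
The guarantee holds even with flow-generating cycles, whereas the examples are lossy and have unit capacities. The same bound is also tight for proportional *gains* $\gamma_e=2^{c\tau_e}$ with $c>0$ tending to zero. Thus reversing the sign in the model of [9] moves the worst-case slowdown from 1 to 2.

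The formula can be read as resource augmentation. In continuous time, dividing transit times by $\alpha$ and multiplying capacities by $\mu$ turns the arrival pattern $a_f(z)$ into $(\mu/\alpha)a_f(\alpha z)$. Matching the original optimum at all times therefore corresponds to $\lambda=\alpha/\mu$, and our condition becomes $1/\alpha+1/\mu\le1$.

Section 5 treats the range between proportional and arbitrary losses. We prove that $\lambda^*(\alpha,\kappa)=\alpha$ if and only if $\alpha\ge\kappa$. In other words, without extra capacity the required speed-up equals the spread. For $1<\alpha<\kappa$, put
$$\lambda_0:=\frac{(\alpha-1)\kappa}{\kappa-1},\qquad \Lambda:=\lambda_0\Big(\frac\kappa\alpha\Big)^{1/(\kappa-1)} . \tag{2}$$
We show that $\lambda_0/8\le\lambda^*(\alpha,\kappa)\le\Lambda<3\lambda_0$. The exact value in this range is left open.

Our positive results are existence theorems. The flows can be found by linear programming in the time-expanded network, but we make no claim of polynomial running time.

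## 2 Preliminaries

We work with the dual of a weighted flow problem. Since we will rescale time, we allow dual solutions to depend on a real time parameter. Write $x^+:=\max\{x,0\}$, and let $\chi_z$ be the indicator function of $[0,z)$. Let
$$g(\theta):=p(\lfloor\theta\rfloor+1)-p(\lfloor\theta\rfloor)\ge0,\qquad\text{so that}\qquad p(z)=\int_0^z g(\theta)\,d\theta.$$

**Definition 1.** A *weight* is a bounded measurable function $w:[0,\infty)\to[0,\infty)$ with bounded support. A *labeling for $w$* assigns a weight $\pi_v$ to each node $v$ such that $\pi_s=0$ and $\pi_t\ge w$. Its *cost* with respect to real transit times $\sigma_e\ge0$ is
$$C_\sigma(\pi):=\sum_{e=(v,v')}u_e\int_0^\infty\big(\gamma_e\pi_{v'}(\theta+\sigma_e)-\pi_v(\theta)\big)^+d\theta .$$
Let $W(w)$ be the infimum of $C_\tau(\pi)$ over all labelings for $w$. A *step* weight or labeling is constant on each interval $[k,k+1)$, $k\in\mathbb N_0$.

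The function $W$ is monotone, positively homogeneous and subadditive. It is unaffected by changes on null sets, which we ignore. Lowering $\pi_t$ to $w$ does not increase the cost, because $t$ has no outgoing arcs. For $\xi\in[0,1)$, let $w^\xi$ be the step weight $\theta\mapsto w(\lfloor\theta\rfloor+\xi)$.

**Lemma 1.** *If $w$ is a step weight vanishing outside $[0,T)$, then $W(w)$ is attained by a step labeling. It equals the maximum of $\sum_\theta w(\theta)b_f(\theta)$ over all flows $f$ with horizon $T$ and without holdover. For an arbitrary weight $w$,*
$$W(w)\ge\int_0^1W(w^\xi)\,d\xi. \tag{3}$$

*Proof.* By linear programming duality, the maximum equals the minimum of
$$\sum_{e=(v,v')}u_e\sum_{0\le\theta<T-\tau_e}\big(\gamma_e\pi_{v'}(\theta+\tau_e)-\pi_v(\theta)\big)^+,$$
where $\pi_s=0$, $\pi_t=w$, and all other variables are free. Replacing each variable by its positive part does not increase any term. Extending by zero then gives a step labeling of the same cost. Conversely, every step labeling restricts to a dual solution of no larger cost. So the maximum equals the least cost of a step labeling.

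If $\pi$ is any labeling for any weight $w$, then $\pi^\xi$ is a step labeling for $w^\xi$. Since $\tau$ is integral, $C_\tau(\pi)=\int_0^1C_\tau(\pi^\xi)\,d\xi$. For a step weight we have $w^\xi=w$, so step labelings are optimal. For a general weight we obtain (3). □

Let $\pi_v^*$ denote the decreasing rearrangement of $\pi_v$. It is defined by $\{\theta:\pi^*_v(\theta)>x\}=[0,D_v(x))$ for all $x\ge0$, where $D_v(x)$ is the measure of $\{\theta:\pi_v(\theta)>x\}$.

**Lemma 2.** *If $\pi$ is a labeling for a nonincreasing weight $w$, then so is $\pi^*$. Moreover, $C_\sigma(\pi^*)\le C_\sigma(\pi)$ for all $\sigma\ge0$.*

*Proof.* Rearrangement preserves pointwise order and fixes $w$, which proves the first statement. The integral belonging to an arc $e=(v,v')$ equals
$$\int_0^\infty\big|\{\theta\ge0:\gamma_e\pi_{v'}(\theta+\sigma_e)>x\}\setminus\{\theta:\pi_v(\theta)>x\}\big|\,dx .$$
The integrand is at least $\big(D_{v'}(x/\gamma_e)-\sigma_e-D_v(x)\big)^+$. For $\pi^*$ it equals this expression. □

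The proof of the next lemma also recovers the result of [2] that holdover does not increase the maximum flow value.

**Lemma 3.** *$W(\chi_z)=p(z)$ for all real $z\ge0$.*

*Proof.* Let $z$ be an integer. Lemma 1 gives $W(\chi_z)\le p(z)$. Allowing holdover adds the constraints $\pi_v(\theta)\ge\pi_v(\theta+1)$ to the dual program. By Lemma 2, some optimal step labeling satisfies them. Hence $W(\chi_z)=p(z)$.

Now let $z=k+\delta$ with $k\in\mathbb N_0$ and $0<\delta<1$. Then $\chi_z^\xi$ is $\chi_{k+1}$ for $\xi<\delta$ and $\chi_k$ otherwise. So (3) gives $W(\chi_z)\ge\delta p(k+1)+(1-\delta)p(k)=p(z)$. For equality, use an optimal step labeling for $\chi_{k+1}$ at times with fractional part below $\delta$, and one for $\chi_k$ at all other times. □

**Lemma 4.** *Let $A(1),\dots,A(T)$ be real numbers. Suppose that every weight $w=\sum_{z=1}^T\nu_z\chi_z$ with $\nu\ge0$ satisfies $W(w)\ge\sum_z\nu_zA(z)$. Then some flow $f$ with horizon $T$ and without holdover has $a_f(z)\ge A(z)$ for all $z$.*

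*Proof.* The vectors $a_f$ of flows without holdover form a polytope. If none of them dominates $A$, separation gives $\nu\ge0$ with $\max_f\sum_z\nu_za_f(z)<\sum_z\nu_zA(z)$. Since $\sum_z\nu_za_f(z)=\sum_\theta w(\theta)b_f(\theta)$, the left-hand side is $W(w)$ by Lemma 1. This contradicts the hypothesis. □

For weights of this form we will use the identity
$$\sum_z\nu_z\,p(z/\alpha)=\int_0^\infty g(\theta)\,w(\alpha\theta)\,d\theta. \tag{4}$$

## 3 Limits of Approximation

A *fan* is a network with three nodes $s,v,t$ and unit capacities. It has one arc $(s,v)$, with transit time 0 and gain 1, and any number of parallel arcs $(v,t)$.

At most one unit leaves $s$ in each step $y$. If it continues along the arc $e$, it arrives in step $y+\tau_e$ or later. Hence every flow $f$ in a fan and every nonincreasing function $w\ge0$ satisfy
$$\sum_\theta w(\theta)b_f(\theta)\ \le\ \sum_{y\ge0}\ \max_{e=(v,t)}\gamma_e\,w(y+\tau_e), \tag{5}$$
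where an empty maximum is zero. For $w=\chi_z$, the bound is attained by choosing a best arc in each step. Consequently, in a fan, $g(\theta)$ is the largest gain of an arc $(v,t)$ with transit time at most $\theta$.

**Theorem 1.** *Let $\alpha>1$. In each of the following cases, some network of the stated kind has no $(\alpha,\lambda)$-approximate flow for some horizon:*

- *(a) lossy fans, if $\lambda>\alpha-1$;*
- *(b) fans of spread at most $\kappa$, if $\kappa>\alpha$ and $\lambda>\Lambda$, with $\Lambda$ as in (2);*
- *(c) networks with $\gamma_e=2^{c\tau_e}$ for some $c>0$, if $\lambda>\alpha-1$.*

The idea is to let gains grow exponentially with transit time and to discount arrivals at the same rate. All routes then have the same discounted value, so no choice of routes can improve on the bound imposed by the bottleneck.

### 3.1 Proof of Theorem 1

*Proof.* We first choose $q\in(0,1)$ and a rational $k>1$ with
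$$\lambda\,(q-q^k/\alpha)>\alpha-1. \tag{6}$$
In case (a), take $q$ with $\lambda q>\alpha-1$ and then take $k$ large. In case (b), take $q=(\alpha/\kappa)^{1/(\kappa-1)}$. Then
$$q-q^\kappa/\alpha=q(1-1/\kappa)=(\alpha-1)/\Lambda,$$
so (6) holds for a rational $k<\kappa$ close to $\kappa$.

Define $K>0$ by $q=\exp(-K(\alpha-1))$, and let $L>Kk$. For $n\in\mathbb N$ with $kn\in\mathbb N$, let $F_n$ be the fan having, for each $\tau=n,\dots,kn$, an arc $(v,t)$ with transit time $\tau$ and gain
$$\exp(K\tau/n-L)<1 .$$
The loss rate $L/\tau-K/n$ of this arc decreases in $\tau$. The ratio of the largest rate to the smallest is $k(L-K)/(L-Kk)$, which tends to $k$ as $L\to\infty$. In case (b), we can therefore fix $L$ such that all $F_n$ have spread at most $\kappa$.

Suppose that every $F_n$ has an $(\alpha,\lambda)$-approximate flow for every horizon. Fix $M\in\mathbb N$, and let $f$ be such a flow with horizon $Mn$. Put $w(\theta)=\exp(-K\theta/n)$. Summation by parts and (5) give
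$$\lambda\sum_{z=1}^{Mn}\big(w(z-1)-w(z)\big)\,p(z/\alpha)\ \le\ \sum_\theta w(\theta)b_f(\theta)\ \le\ \frac{\exp(-L)}{1-\exp(-K/n)}. \tag{7}$$

Let $H(\xi):=\exp(K\min\{\xi,k\})$ for $\xi\ge1$, and $H(\xi):=0$ for $\xi<1$. By the description of $g$ in a fan, $\exp(L)\,p(nx)/n$ converges to $\int_0^xH$ as $n\to\infty$, uniformly on $[0,M]$. Multiplying (7) by $\exp(L)/n$ and passing to the limit yields
$$\lambda\int_0^MK\exp(-Kx)\int_0^{x/\alpha}H(\xi)\,d\xi\,dx\ \le\ \frac1K .$$
Now let $M\to\infty$ and exchange the integrals. We obtain
$$1\ \ge\ \lambda K\int_0^\infty H(\xi)\exp(-K\alpha\xi)\,d\xi. \tag{8}$$
The right-hand side equals
$$\lambda\Big(\frac{q-q^k}{\alpha-1}+\frac{q^k}{\alpha}\Big)=\lambda\,\frac{q-q^k/\alpha}{\alpha-1},$$
which contradicts (6). This proves (a) and (b).

For (c), we place a flow-generating cycle behind the bottleneck, a configuration used for another purpose in [9, Fig. 3]. Fix any $K>0$. Take the path $s,v,t$ with transit times 0 and gains 1, and add a loop at $v$ with transit time 1 and gain $\exp(K/n)$. The arc $(s,v)$ has capacity 1. The other arcs have capacity $Mn\exp(KM)$, which imposes no restriction within the horizon $Mn$.

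Traversing the loop $\tau$ times acts like a fan arc with transit time $\tau$ and gain $\exp(K\tau/n)$. The argument above therefore applies with $L=0$ and $H(\xi)=\exp(K\xi)$ for all $\xi\ge0$. Inequality (8) now reads $1\ge\lambda/(\alpha-1)$, again a contradiction. □

## 4 Arbitrary Gain Factors

We now show that no network is worse than a fan. Let $(Sw)(\theta):=w(\theta+1)$. Then $W(w)-W(Sw)$ is the value lost by starting one step late. The key fact is that this loss is monotone in $w$.

This is a complementarity property of the kind studied for static networks in [6, 7]. We prove it by the standard lattice argument; see Topkis [11].

**Lemma 5.** *If $w'\le w$ are step weights, then*
$$W(w)-W(Sw)\ \ge\ W(w')-W(Sw').$$

*Proof.* Let $\pi$ and $\rho$ be optimal step labelings for $w$ and $Sw'$, respectively. Set $\pi'_v(0):=\pi_v(0)$ and, for $\theta\in\mathbb N_0$,
$$\pi'_v(\theta+1):=\min\{\pi_v(\theta+1),\rho_v(\theta)\},\qquad \rho'_v(\theta):=\max\{\pi_v(\theta+1),\rho_v(\theta)\}.$$
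Then $\pi'$ is a labeling for $w'$, and $\rho'$ is a labeling for $Sw$.

Fix an arc $e=(v,v')$. Its cost in step 0 is no larger under $\pi'$ than under $\pi$, because $\pi'_v(0)=\pi_v(0)$ and $\pi'_{v'}\le\pi_{v'}$. For the remaining steps, convexity of $x\mapsto x^+$ gives
$$(\min\{x,x'\}-\min\{y,y'\})^++(\max\{x,x'\}-\max\{y,y'\})^+\le(x-y)^++(x'-y')^+ .$$
Apply this with
$$x=\gamma_e\pi_{v'}(\theta+1+\tau_e),\quad y=\pi_v(\theta+1),\quad x'=\gamma_e\rho_{v'}(\theta+\tau_e),\quad y'=\rho_v(\theta).$$
Multiplying by $u_e$ and summing over $\theta$ and $e$ gives $C_\tau(\pi')+C_\tau(\rho')\le C_\tau(\pi)+C_\tau(\rho)$. Hence $W(w')+W(Sw)\le W(w)+W(Sw')$. □

**Theorem 2.** *Let $N$ be any network and $T$ a horizon. Let $F$ be the fan that has an arc $(v,t)$ with transit time $\tau$ and gain $g(\tau)$ for each integer $0\le\tau<T$ with $g(\tau)>0$.*

*Then $p$ is convex, and $F$ has the same function $p$ as $N$ on $[0,T]$. For every flow $f'$ in $F$ with horizon $T$, there is a flow $f$ in $N$ with horizon $T$ and without holdover such that $a_f\ge a_{f'}$.*

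*Proof.* Lemma 3 gives $W(\chi_{\tau+1})-W(S\chi_{\tau+1})=g(\tau)$ for $\tau\in\mathbb N_0$. By Lemma 5, $g$ is therefore nondecreasing. Thus $p$ is convex. The description of $g$ in a fan shows that $F$ has the same function $p$ on $[0,T]$.

Let $w$ be a nonincreasing step weight, and let $y,\tau\in\mathbb N_0$. Then $S^yw\ge w(y+\tau)\chi_{\tau+1}$, so Lemma 5 gives
$$W(S^yw)-W(S^{y+1}w)\ \ge\ g(\tau)\,w(y+\tau).$$
Choose the best $\tau$ for each $y$ and sum over $y$. Since $S^yw=0$ for large $y$, we get
$$W(w)\ \ge\ \sum_{y\ge0}\ \max_{\tau\in\mathbb N_0}g(\tau)\,w(y+\tau). \tag{9}$$
For $w=\sum_{z=1}^T\nu_z\chi_z$ with $\nu\ge0$, the right-hand side is at least $\sum_z\nu_za_{f'}(z)$ by (5). Lemma 4 completes the proof. □

Inequality (9) extends to every nonincreasing weight $w$. Indeed, (3) and (9) give
$$W(w)\ge\int_0^\infty\max_{\tau\in\mathbb N_0}g(\tau)\,w(y+\tau)\,dy.$$
Allowing real $\tau\ge0$ does not increase the maximum, because $g(\tau)=g(\lfloor\tau\rfloor)$. Given $\theta_0\ge0$ and $\lambda>0$, we may thus choose $\tau=\theta_0+y/\lambda$. A change of variables yields
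$$W(w)\ \ge\ \lambda\int_{\theta_0}^\infty g(\theta)\,w\big(\theta+\lambda(\theta-\theta_0)\big)\,d\theta. \tag{10}$$

**Theorem 3.** *For every $\alpha>1$ and every horizon, every network has an $(\alpha,\alpha-1)$-approximate flow without holdover. Consequently, $\lambda^*(\alpha)=\alpha-1$.*

*Proof.* Use (10) with $\theta_0=0$ and $\lambda=\alpha-1$. By (4), this is the hypothesis of Lemma 4 for $A(z)=(\alpha-1)p(z/\alpha)$. Theorem 1(a) shows that the factor cannot be increased. □

## 5 Nearly Proportional Losses

In this section the network satisfies (1). Section 5.1 treats the case $\alpha\ge\kappa$. Section 5.2 shows that for $1<\alpha<\kappa$ the examples of Theorem 1(b) are optimal up to a constant factor. Section 5.3 combines the bounds.

### 5.1 Slowing Down by the Spread

We lengthen the arcs until the losses are proportional, and then split one labeling into separate labelings for all horizons. For $\kappa=1$, this recovers the earliest arrival property from [9].

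**Theorem 4.** *Suppose that the network has spread at most $\kappa$. Then every $w=\sum_{z=1}^T\nu_z\chi_z$ with $\nu\ge0$ satisfies*
$$W(w)\ \ge\ \kappa\sum_z\nu_z\,p(z/\kappa). \tag{11}$$
*Hence there is a $(\kappa,\kappa)$-approximate flow without holdover for every horizon.*

*Proof.* By (1), there are $\ell_e\in[\tau_e,\kappa\tau_e]$ with $\gamma_e=2^{-r\ell_e}$. Let $\pi$ be a labeling for $w$. By Lemma 2, we may assume that all $\pi_v$ are nonincreasing, and we may take $\pi_t=w$. Increasing transit times cannot increase the cost of a nonincreasing labeling. Therefore $C_\tau(\pi)\ge C_\ell(\pi)$.

We split $\pi$ using a standard construction for comonotone functions [3]. Put $h_z(\theta):=2^{-r\theta}\nu_z\chi_z(\theta)$ and $h:=\sum_zh_z$. All $h_z$ are nonincreasing, so $h(\theta)\ge h(\theta')$ implies
$$0\le h_z(\theta)-h_z(\theta')\le h(\theta)-h(\theta').$$
Thus $\psi_z(h(\theta)):=h_z(\theta)$ defines a nondecreasing 1-Lipschitz function on the range of $h$, with $\psi_z(0)=0$. Extend it continuously to the closure of this range, linearly across the gaps, and as a constant beyond $h(0)$. Then $\sum_z\psi_z(x)=\min\{x,h(0)\}$, and hence
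$$\sum_z\big(\psi_z(x)-\psi_z(y)\big)^+\le(x-y)^+\qquad\text{for all }x,y\ge0. \tag{12}$$

Define $\pi^z_v(\theta):=2^{r\theta}\psi_z\big(2^{-r\theta}\pi_v(\theta)\big)$. This is a labeling for $\nu_z\chi_z$. For an arc $e=(v,v')$, set
$$x=2^{-r(\theta+\ell_e)}\pi_{v'}(\theta+\ell_e),\qquad y=2^{-r\theta}\pi_v(\theta).$$
The integrand of $e$ in $C_\ell(\pi)$ is $2^{r\theta}(x-y)^+$. Its integrand in $C_\ell(\pi^z)$ is $2^{r\theta}(\psi_z(x)-\psi_z(y))^+$. So (12) gives $C_\ell(\pi)\ge\sum_zC_\ell(\pi^z)$.

Let $\rho^z$ be the decreasing rearrangement of $\pi^z$. Then $\tilde\rho^z(\theta):=\rho^z(\kappa\theta)$ is a labeling for $\nu_z\chi_{z/\kappa}$. Using Lemma 2, the bound $\ell\le\kappa\tau$, a change of variables and Lemma 3, in this order, we obtain
$$C_\ell(\pi^z)\ \ge\ C_\ell(\rho^z)\ \ge\ C_{\kappa\tau}(\rho^z)\ =\ \kappa\,C_\tau(\tilde\rho^z)\ \ge\ \kappa\,\nu_z\,p(z/\kappa).$$
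Summing over $z$ proves (11), and Lemma 4 provides the flow. □

### 5.2 Smaller Slowdowns

For $\alpha<\kappa$, we group the horizons into geometric blocks of ratio $\kappa$. Inequality (10) handles each block separately. The following lemma lets us combine the blocks at the loss of a constant factor.

**Lemma 6.** *Suppose that (1) holds. Let $w$ be a weight, and let $[B'_j,B_j)$ be finitely many pairwise disjoint intervals with $0\le B'_j\le B_j$. Define*
$$\bar w_j(\theta):=\big(\min\{w(\theta),B_j2^{r\theta}\}-B'_j2^{\kappa r\theta}\big)^+ .$$
*Then $\sum_jW(\bar w_j)\le W(w)$.*

*Proof.* Put $\varphi_j(\theta,x):=(\min\{x,B_j2^{r\theta}\}-B'_j2^{\kappa r\theta})^+$. This is the length of $[0,x]\cap I_j(\theta)$, where
$$I_j(\theta):=[B'_j2^{\kappa r\theta},\,B_j2^{r\theta})\ \subseteq\ 2^{r\theta}\,[B'_j,B_j)$$
may be empty. For each $\theta\ge0$, the intervals $I_j(\theta)$ are pairwise disjoint. By (1), we have $\gamma_e2^{r\tau_e}\le1\le\gamma_e2^{\kappa r\tau_e}$, and therefore
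$$\gamma_e\,\varphi_j(\theta+\tau_e,x)\le\varphi_j(\theta,\gamma_ex). \tag{13}$$

Let $\pi$ be a labeling for $w$. Then $\pi^j_v(\theta):=\varphi_j(\theta,\pi_v(\theta))$ is a labeling for $\bar w_j$. By (13), the integrand of an arc $e=(v,v')$ in $C_\tau(\pi^j)$ is at most the length of
$$\{x\in I_j(\theta):\ \pi_v(\theta)<x\le\gamma_e\pi_{v'}(\theta+\tau_e)\}.$$
By disjointness, these lengths sum to at most the integrand of $e$ in $C_\tau(\pi)$. Hence $\sum_jC_\tau(\pi^j)\le C_\tau(\pi)$. □

**Theorem 5.** *Let $1<\alpha<\kappa$, and let $\lambda_0$ be as in (2). For every horizon, every network of spread at most $\kappa$ has an $(\alpha,\lambda_0/8)$-approximate flow without holdover.*

*Proof.* Let $w=\sum_{z=1}^T\nu_z\chi_z$ with $\nu\ge0$. For $j\in\mathbb Z$, put $z_j:=\kappa^j$ and $Z_j:=\{1,\dots,T\}\cap(z_j,z_{j+1}]$. For the finitely many nonempty blocks $Z_j$, define
$$w_j:=\sum_{z\in Z_j}\nu_z\chi_z,\qquad \Delta_j:=\sum_{z\in Z_j}\nu_z,\qquad J_j:=\sum_{z\in Z_j}\nu_z\,p(z/\alpha).$$

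*A single block.* Let $\theta_0:=z_j/\alpha$. For $\theta_0\le\theta\le\kappa\theta_0$, we have $\theta-\theta_0\le(1-1/\kappa)\theta$, and thus $\theta+\lambda_0(\theta-\theta_0)\le\alpha\theta$. Moreover, $w_j(\alpha\theta)$ equals $\Delta_j$ for $\theta\le\theta_0$ and vanishes for $\theta\ge\kappa\theta_0$. Hence (10) and (4) give
$$W(w_j)\ \ge\ \lambda_0\int_{\theta_0}^\infty g(\theta)\,w_j(\alpha\theta)\,d\theta\ =\ \lambda_0\big(J_j-\Delta_j\,p(\theta_0)\big).$$
We also have $w_j\ge\Delta_j\chi_{z_j}$. Since $p$ is convex with $p(0)=0$, and $\alpha<\kappa$ implies $\lambda_0<\alpha$, it follows that
$$W(w_j)\ \ge\ \Delta_j\,p(z_j)\ \ge\ \alpha\,\Delta_j\,p(\theta_0)\ \ge\ \lambda_0\,\Delta_j\,p(\theta_0).$$
Adding the two bounds yields
$$2\,W(w_j)\ge\lambda_0J_j. \tag{14}$$

*Combining the blocks.* Put
$$B_j:=w(z_{j-1})\,2^{-rz_{j-1}},\qquad B'_j:=w(z_{j+1})\,2^{-rz_{j+2}},$$
and define $\bar w_j$ as in Lemma 6. Since $w$ is nonincreasing, $B_{j+3}\le B'_j\le B_j$ for all $j\in\mathbb Z$. Lemma 6 thus applies to each residue class of $j$ modulo 3, and gives
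$$\sum_jW(\bar w_j)\le3\,W(w).$$

For $z_{j-1}\le\theta<z_{j+1}$, we have $B_j2^{r\theta}\ge w(\theta)$ and $B'_j2^{\kappa r\theta}\le w(z_{j+1})$. On this interval, therefore,
$$\bar w_j(\theta)\ge w(\theta)-w(z_{j+1})\ge w_j(\theta).$$
Since $w_j\le\Delta_j$ and $w_j$ vanishes from $z_{j+1}$ on, we get $w_j\le\bar w_j+\Delta_j\chi_{z_{j-1}}$ everywhere. Every $z\in Z_j$ satisfies $z_{j-1}\le z/\kappa$. Subadditivity, Lemma 3 and (11) now give
$$\sum_jW(w_j)\ \le\ 3\,W(w)+\sum_z\nu_z\,p(z/\kappa)\ \le\ 4\,W(w).$$
Together with (14), this shows $W(w)\ge\frac{\lambda_0}{8}\sum_z\nu_z\,p(z/\alpha)$. Lemma 4 provides the flow. □

### 5.3 The Resulting Trade-Off

Let $\alpha^*(\kappa):=\inf\{\alpha\ge1:\lambda^*(\alpha,\kappa)\ge1\}$. This is the optimal slowdown for spread $\kappa$ when no flow value may be sacrificed.

**Corollary 1.** *Let $\alpha,\kappa\ge1$.*

- *(a) $\lambda^*(\alpha,\kappa)=\alpha$ if and only if $\alpha\ge\kappa$.*
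- *(b) If $1<\alpha<\kappa$, then $\max\{\alpha-1,\lambda_0/8\}\le\lambda^*(\alpha,\kappa)\le\Lambda<3\lambda_0$.*
- *(c) If $\kappa>1$, then $\lambda^*(1,\kappa)=0$.*
- *(d) $\alpha^*(\kappa)\le\min\{\kappa,2\}$. Moreover, $(\alpha^*(\kappa)-1)/(\kappa-1)\to1$ as $\kappa\downarrow1$, and $\alpha^*(\kappa)\to2$ as $\kappa\to\infty$.*

*Proof.* Part (b) follows from Theorems 1(b), 3 and 5, together with $\ln\kappa<\kappa-1$.

For (c), note that $\lambda^*(\alpha,\kappa)$ is nondecreasing in $\alpha$ and that $\Lambda\to0$ as $\alpha\downarrow1$.

For (a), first let $\alpha\ge\kappa$. The network then has spread at most $\alpha$, so Theorem 4 gives $\lambda^*(\alpha,\kappa)\ge\alpha$. A single arc shows equality. For $1<\alpha<\kappa$, we have
$$\frac{d}{d\alpha}\ln\frac\Lambda\alpha=\frac1\alpha\Big(\frac1{\alpha-1}-\frac1{\kappa-1}\Big)>0,$$
and $\Lambda/\alpha=1$ at $\alpha=\kappa$. Hence $\Lambda<\alpha$. The case $\alpha=1<\kappa$ is covered by (c).

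The upper bound in (d) follows from Theorems 3 and 4. For fixed $x\in(0,1)$ and $\alpha=1+x(\kappa-1)$, we have $\Lambda\to x\exp(1-x)<1$ as $\kappa\downarrow1$. For fixed $\alpha\in(1,2)$, we have $\Lambda\to\alpha-1<1$ as $\kappa\to\infty$. Both limits now follow from (b). □

## 6 Conclusion

Once loss rates may differ by any factor greater than 1, no constant fraction of the optimum can be guaranteed at all original deadlines. Relaxing time repairs this. A slowdown of $\min\{\kappa,2\}$ suffices for spread $\kappa$, and for arbitrary gains the exact trade-off is $\lambda=\alpha-1$.

Two questions remain. The first is the exact value of $\lambda^*(\alpha,\kappa)$ for $1<\alpha<\kappa$. The bound $\Lambda$ is correct at $\alpha=\kappa$ and in the limit $\kappa\to\infty$. Theorem 2 does not reduce the intermediate range to fans of spread $\kappa$, because the fan associated with a network need not inherit its spread. The second is whether the flows of Theorem 3 can be represented compactly and computed in polynomial time.
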